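\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Precision and memory needed to compute $abc$ and longer products\\ with correct rounding in binary floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact product of $n$ binary floating-point numbers of precision $p$ has at most $np$ bits. We show that correct rounding can depend on essentially all of them. For every fixed $n\ge2$ and all sufficiently large $p$, the hardness to round $x_1\cdots x_n$ is exactly $np$ for the directed roundings, and $np-O_n(1)$ for rounding to nearest. We also show that, for fixed $n$ and $p\to\infty$, an algorithm that reads $n$ factors in $[1,2)$ once and returns their product rounded to nearest must keep $\lceil n/2\rceil p+o(p)$ bits between two readings, and that this amount suffices.
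\end{abstract}

\section{Introduction}

Products of several floating-point numbers occur in determinants of triangular matrices, in likelihoods, and in polynomials given by their roots. Graillat, Muller and Ogita~\cite{GMO} recently showed how to evaluate $ab+cd$, $a+b+cd$, $a+b+c+d$ and $abc$ with correct rounding, by rewriting each expression exactly as the sum of two double-word numbers. For the first three expressions it is clear why nothing may be discarded: an arbitrarily small term can break a tie. The product $abc$ is different, since it has at most $3p$ bits in precision $p$, whatever the exponents. One might hope that the last bits of a product never matter, and that a long product can be correctly rounded from an accumulator of a few words.

We therefore ask how much of an exact product correct rounding really needs. We answer this for a fixed number $n\ge2$ of factors and large $p$, in two senses.
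\begin{itemize}
\item \emph{Precision.} All $np$ bits are needed for the directed roundings, and all but a number bounded in terms of $n$ for rounding to nearest (Theorem~\ref{th:precision}). The result extends, up to an additive constant, to quotients of products (Theorem~\ref{th:quotient}).
\item \emph{Memory.} For factors in $[1,2)$ and rounding to nearest, the least number of bits that a one-pass algorithm must keep between two readings is $\lceil n/2\rceil p+o(p)$ (Theorem~\ref{th:memory}).
\end{itemize}
These results are asymptotic in $p$. Section~\ref{sec:examples} adds a bound for $abc$ that is within one bit of optimal for every $p\ge3$, and examples in binary32 and binary64.

\subsection{Notation and context}

We work in radix $2$, with precision $p\ge3$ and no bound on the exponents. Signs play no role, so all operands are positive. The sets of floating-point (FP) numbers and of midpoints are
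\[
\F=\{M2^t: M,t\in\mathbb Z,\ 0<M<2^p\},\qquad
\M=\{M2^t: M,t\in\mathbb Z,\ M\text{ odd},\ 2^p<M<2^{p+1}\}.
\]
Rounding to nearest, with ties to even, is written $\RN$, or $\RN_q$ when the precision is $q$. We put $u=2^{-p}$. The \emph{breakpoints} of a rounding function are its points of discontinuity. They form the set $\M$ for $\RN$ and the set $\F$ for the directed roundings.

Let $\B\in\{\F,\M\}$. For a real number $z\notin\B$ with $2^E\le z<2^{E+1}$, define
\[
h_\B(z)=E+1-\log_2\operatorname{dist}(z,\B).
\]
Thus an error of one unit in position $h_\B(z)$, counted from the leading bit of $z$, is just enough to reach a breakpoint. This quantity does not change when $z$ is multiplied by $2$. The \emph{hardness to round} a product of $n$ factors is
\[
H_\B(n,p)=\max\{h_\B(x_1\cdots x_n): x_1,\dots,x_n\in\F,\ x_1\cdots x_n\notin\B\}.
\]

We write $\Phi_k$ for the $k$th cyclotomic polynomial, $\varphi$ for Euler's function, and $\e(t)=\exp(2\pi it)$. The notation $A\ll B$ means $A=O(B)$. Implied constants may depend on the parameters that are declared fixed, but never on $p$.

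\subsection{Usual solutions and known bounds}

Compensated multiplication returns a faithfully rounded product as long as $n$ is small compared with $2^{p/2}$~\cite{Graillat}. Correct rounding requires in addition a bound on the distance to the breakpoints. For $x^n$ in binary64, such bounds come from computer searches~\cite{KLLLM}.

For algebraic functions, upper bounds on the hardness to round follow from Liouville-type arguments; see Iordache and Matula~\cite{IM}, Lang and Muller~\cite{LM}, and Brisebarre and Muller~\cite{BM}. They are essentially attained for division and square root, where the hardness is about $2p$. For products, the argument gives the trivial bound $np$. We know of no earlier determination of $H_\B(n,p)$ for general $n$, even to leading order.

A lower bound can be deduced from results on smooth numbers. Balog~\cite{Balog} showed that, for large $x$, the interval $[x,x+x^{1/2+\varepsilon}]$ contains an integer whose prime factors are at most $x^\varepsilon$. Matom\"aki and Radziwi\l\l~\cite{MR} shortened it to $[x,x+C_\varepsilon\sqrt x]$. Taking for $x$ a breakpoint gives $H_\B(n,p)\ge(\frac12-o(1))np$.

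To go further we choose the breakpoint to be a perfect power $x^d$ and we factor $x^d-1$. This way of producing smooth numbers is classical; see Eggleton and Selfridge~\cite{ES}, Balog and Wooley~\cite{BW}, and, for sparse binary expansions, Hauck and Shparlinski~\cite{HS}. By itself it leads to $np-o(p)$. To fill the $n$ significands completely, we need to split $X^d-1$ into $n$ factors of exactly the same degree (Lemma~\ref{lem:split}). The related question of when $X^d-1$ has a divisor of every degree was studied by Thompson~\cite{Thompson}.

Concerning memory, the closest work is that of Lohrey, Rische, Seelbach Benkner and Xochitemol~\cite{LRSX}. For a stream of $n$ \emph{rational} numbers of bit length $b$, they show that comparing the product with a threshold needs $\Omega(nb)$ bits. With rational inputs, later factors can cancel earlier ones exactly. FP numbers have no such inverses, and we also want the leading constant. We obtain it from a density lemma (Lemma~\ref{lem:density}). Its proof follows a pattern that is standard for multiplicative problems in short intervals~\cite{Balog,MR}: a mean value estimate for a long sum is combined with a pointwise estimate for a short one.

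\section{Preliminary results}

\subsection{The trivial bound}

\begin{lemma}\label{lem:trivial}
For $n\ge2$, $p\ge3$ and $\B\in\{\F,\M\}$, we have $H_\B(n,p)\le np$.
\end{lemma}

\begin{proof}
Scale the factors to integers in $[2^{p-1},2^p)$. Their product $z$ is an integer with $2^{p+1}\le z<2^{np}$. A nearest breakpoint is at least $2^p$, hence is an integer. So $z\notin\B$ implies $\operatorname{dist}(z,\B)\ge1$.
\end{proof}

\subsection{Splitting $X^d-1$ into factors of equal degree}

\begin{lemma}\label{lem:split}
For every $n\ge2$ there exist a multiple $d$ of $2n$ and monic polynomials $f_1,\dots,f_n\in\mathbb Z[X]$, all of degree $d/n$, such that
\[
X^d-1=f_1(X)\cdots f_n(X).
\]
If $n$ is even, $d$ can be chosen coprime to $n-1$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $d$.} By Dirichlet's theorem, there are $2n-2$ distinct primes $q_i,q_i'>n$ ($1\le i<n$) with $q_i'\equiv-1\pmod{q_i-1}$. Then $\gcd(q_i-1,q_i'-1)=2$, and we fix integers $\alpha_i,\alpha_i'$ with
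\[
\alpha_i(q_i-1)+\alpha_i'(q_i'-1)=2.
\]
Put $s=\sum_i(q_i+q_i'-2)$. Let $m$ be the product of the odd part of $n$, of all the $q_i$ and $q_i'$, and of enough further primes larger than $n$ to have
\begin{equation}\label{eq:m}
\varphi(m)+s<m/n.
\end{equation}
This is possible because $\prod_q(1-1/q)=0$, the product being over the primes. Finally let $d=2^am$, where $a\ge2$ is so large that $2n$ divides $d$ and $2^{a-1}\ge m\max_i\max(|\alpha_i|,|\alpha_i'|)$. The odd number $m$ is coprime to $n-1$, and so is $d$ when $n$ is even.

\emph{Step 2: blocks.} For a divisor $k$ of $m$, call \emph{block $k$} the family $\Phi_k,\Phi_{2k},\dots,\Phi_{2^ak}$. The product of all blocks is $X^d-1$. The degrees in block $k$ are $\varphi(k)$ times $1,1,2,4,\dots,2^{a-1}$. So the block has total degree $2^a\varphi(k)$, and
\begin{equation}\label{eq:part}
\text{for every integer $t\in[0,2^a]$, block $k$ has a subfamily of total degree $t\varphi(k)$.}
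\end{equation}
Call the blocks $q_i$ and $q_i'$ the $i$th \emph{special pair}. This pair has total degree $w_i=2^a(q_i+q_i'-2)$. Call the other blocks \emph{ordinary}.

We shall construct divisors $g_1\mid g_2\mid\cdots\mid g_{n-1}$ of $X^d-1$ with $\deg g_i=id/n$. With $g_0=1$ and $g_n=X^d-1$, the polynomials $f_i=g_i/g_{i-1}$ then have the required properties.

\emph{Step 3: coarse adjustment.} Define
\[
\sigma_0=0,\qquad \sigma_i=w_1+\dots+w_{i-1}+\tfrac12w_i\quad(1\le i<n),\qquad \sigma_n=2^as,
\]
and $T_i=id/n-\sigma_i$. The $T_i$ are even, $T_0=0$, and $T_n$ is the total degree of the ordinary blocks. By~\eqref{eq:m},
\[
T_{i+1}-T_i\ge2^a(m/n-s)>2^a\varphi(m),
\]
so $T_{i+1}-T_i$ exceeds the degree of any block. Lay the ordinary blocks end to end on $[0,T_n)$, each as a half-open interval whose length is its degree. The points $T_1<\dots<T_{n-1}$ fall in distinct blocks $k_1,\dots,k_{n-1}$.

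Put into $g_i$ all the ordinary blocks that precede $k_i$. Add a subfamily of block $k_i$ of degree $t\varphi(k_i)$, where $t$ is the largest even integer that keeps the total at most $T_i$. The degree so far is $T_i-\rho_i$, where $\rho_i$ is even and $0\le\rho_i<2m$.

\emph{Step 4: exact adjustment.} Add to $g_i$ the special pairs of index less than $i$. The integers
\[
t=2^{a-1}+\alpha_i\rho_i/2,\qquad t'=2^{a-1}+\alpha_i'\rho_i/2
\]
lie in $[0,2^a]$. By~\eqref{eq:part}, we can add subfamilies of blocks $q_i$ and $q_i'$ of degrees $t(q_i-1)$ and $t'(q_i'-1)$. These two degrees sum to $\frac12w_i+\rho_i$. Hence
\[
\deg g_i=(T_i-\rho_i)+\sigma_i+\rho_i=id/n.
\]
Every block used by $g_i$ is entirely contained in $g_{i+1}$, so $g_i\mid g_{i+1}$.
\end{proof}

\subsection{Products of FP numbers meet almost all short arcs}

For $x>0$, let $\lambda(x)=\log_2x\bmod1$, a point of the circle $\mathbb R/\mathbb Z$. We use three classical results.
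\begin{itemize}
\item \emph{Van der Corput's estimate}~\cite[Theorems 5.9, 5.11 and 5.13]{Titchmarsh}. Let $j\ge2$ and $J=2^{j-1}$. If $f$ is real and smooth, with $\Lambda\le|f^{(j)}|\le C\Lambda$ on an interval $I$ of length at most $Y$, where $Y\ge1$, then
\[
\sum_{v\in I\cap\mathbb Z}\e(f(v))\ll_{j,C}1+Y\Lambda^{1/(2J-2)}+Y^{1-2/J}\Lambda^{-1/(2J-2)}.
\]
\item \emph{The large sieve}, in dual form~\cite{Montgomery}. If the points $\theta_w\in\mathbb R/\mathbb Z$ are pairwise at distance at least $1/R$, and $h$ runs over $R$ consecutive integers, then
\[
\sum_h\Bigl|\sum_wa_w\e(h\theta_w)\Bigr|^2\le2R\sum_w|a_w|^2.
\]
\item \emph{The divisor bound.} For fixed $k$, an integer $w\le R$ is a product of $k$ positive integers in at most $R^{o(1)}$ ways.
\end{itemize}

\begin{lemma}\label{lem:short}
Fix $K\ge1$. Let $Y$ be a positive integer, and let $V$ be a random integer in $(Y,2Y]$ with $\Pr(V=v)$ proportional to $1/v$. There is a constant $c=c(K)>0$ such that
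\[
|\E\,\e(h\lambda(V))|\ll Y^{-c}\qquad\text{for all integers $h$ with }1\le|h|\le Y^K.
\]
\end{lemma}

\begin{proof}
We may assume that $Y$ is large. Put $\tau=2\pi h/\ln2$. As $\sum_{Y<v\le2Y}1/v\ge\frac12$, it suffices to bound $\sum_{Y<v\le2Y}v^{i\tau-1}$.

If $|\tau|\le Y^{1/2}$, this sum differs from $\int_Y^{2Y}v^{i\tau-1}\,dv$ by $O((1+|\tau|)/Y)=O(Y^{-1/2})$. The integral vanishes because $2^{i\tau}=1$.

Otherwise $|\tau|=Y^s$ with $\frac12<s\le K+1$. Apply van der Corput's estimate to $f(v)=\frac{\tau}{2\pi}\ln v$, with $j=\lfloor s+\frac32\rfloor\ge2$. Then $Y^{-3/2}\ll\Lambda\ll Y^{-1/2}$. So, uniformly for $Y<Y'\le2Y$,
\[
\sum_{Y<v\le Y'}v^{i\tau}\ll Y^{1-\frac1{4J-4}}+Y^{1-\frac2J+\frac3{4J-4}}.
\]
Both exponents are less than $1$ for $J\ge2$, and $j$ takes finitely many values. Partial summation concludes the proof.
\end{proof}

\begin{lemma}\label{lem:density}
Fix $k\ge2$ and $0<\eta<1$, and let $L=2^{\lfloor(k-\eta)p\rfloor}$. As $p\to\infty$, each of the sets
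\[
A=\{\lambda(x_1\cdots x_k):x_i\in\F\},\qquad
A'=\Bigl\{\lambda\Bigl(\frac{\mu}{x_1\cdots x_{k-1}}\Bigr):\mu\in\M,\ x_i\in\F\Bigr\}
\]
meets all but $o(L)$ of the open arcs $I_j=(j/L,(j+1)/L)$, $0\le j<L$.
\end{lemma}

\begin{proof}
\emph{Step 1: a random point of the set.} Let $Y=2^{\lfloor\eta p/2\rfloor}$, and let $V$ be as in Lemma~\ref{lem:short}. Put $N_1=2^{p-2}/Y$ and $N_2=\dots=N_k=2^{p-1}$, except that $N_k=2^p$ when we treat $A'$. Let $U_i$ be uniform on the odd integers of $(N_i,2N_i)$, all these variables being independent. Since $VU_1<2^p$, we have $VU_1\in\F$. Define
\[
Z=\lambda(VU_1\cdots U_k)\in A,\qquad\text{or}\qquad Z=\lambda(U_k)-\lambda(VU_1\cdots U_{k-1})\in A'.
\]
Let $W=U_1\cdots U_k$, $\phi(h)=\E\,\e(h\lambda(V))$ and $\psi(h)=\E\,\e(h\lambda(W))$. A change of sign only conjugates a factor, so in both cases independence gives
\[
|\E\,\e(hZ)|=|\phi(h)|\,|\psi(h)|.
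\]

\emph{Step 2: mean value of $\psi$.} Let $R=2^kN_1\cdots N_k$, which equals $2^{kp-1}/Y$ or $2^{kp}/Y$. The variable $W$ is odd and at most $R$. If $w\ne w'$ are two such integers and $t\ge0$ is an integer, then $w\ne2^tw'$, and so
\[
|\log_2w-\log_2(2^tw')|\ge\log_2(1+1/R)\ge1/R.
\]
By symmetry in $w$ and $w'$, the points $\lambda(w)$ are pairwise at distance at least $1/R$. The divisor bound gives $\Pr(W=w)\le R^{-1+o(1)}$, hence $\sum_w\Pr(W=w)^2\le R^{-1+o(1)}$. By the large sieve,
\begin{equation}\label{eq:mean}
\sum_h|\psi(h)|^2\le R^{o(1)},
\end{equation}
uniformly over all ranges of $R$ consecutive integers $h$.

\emph{Step 3: counting the missed arcs.} Let $g(\theta)=2L\Pr\bigl(Z\in(\theta,\theta+\frac1{2L})\bigr)$. Its mean over the circle is $1$. For $h\ne0$, its $h$th Fourier coefficient has modulus at most $|\phi(h)\psi(h)|\min(1,L/|h|)$.

For large $p$ we have $R\le Y^{3k/\eta}$, so Lemma~\ref{lem:short} applies to $1\le|h|\le R$. For $|h|>R$ we use $|\phi(h)|\le1$ and split into ranges of length $R$. Parseval's identity and~\eqref{eq:mean} give
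\[
\int_0^1|g(\theta)-1|^2\,d\theta\ \ll\ R^{o(1)}\Bigl(Y^{-2c}+\sum_{l\ge1}\frac{L^2}{l^2R^2}\Bigr).
\]
As $Y\gg2^{\eta p/2}$ and $L/R\ll2^{-\eta p/2}$, the right-hand side tends to $0$. If the set misses $I_j$, then $g$ vanishes on the first half of $I_j$, which contributes $1/(2L)$ to the integral. So only $o(L)$ arcs are missed.
\end{proof}

\section{First result: the precision that is needed}

Fix $n\ge2$, and take $d$ and $f_1,\dots,f_n$ from Lemma~\ref{lem:split}. The $f_i$ are monic, so for every sufficiently large integer $x$,
\begin{equation}\label{eq:size}
\tfrac12x^{d/n}<f_i(x)<\left(\tfrac{10}9\right)^{1/n}x^{d/n}\qquad(1\le i\le n).
\end{equation}
In particular, for such $x$ and any integer $P$,
\begin{equation}\label{eq:fit}
x^d\le0.9\cdot2^{nP}\quad\Longrightarrow\quad x^d-1\text{ is a product of $n$ positive integers less than }2^P.
\end{equation}
We shall take $x=2^jy$, with $y^d$ in an interval $[c_12^s,c_22^s]$, where $0<c_1<c_2$ are constants and $s>p-d$. The corresponding interval for $y$ has a length that tends to infinity with $p$. For large $p$ it therefore contains an odd integer, and \eqref{eq:size} applies to $x$.

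\begin{theorem}\label{th:precision}
For every $n\ge2$ there exist $d$ and $p_0$ such that, for all $p\ge p_0$,
\[
H_\F(n,p)=np\qquad\text{and}\qquad np-r\le H_\M(n,p)\le np,
\]
where $r\in\{0,\dots,d-1\}$ is the remainder of $(n-1)p-1$ modulo $d$. If $n$ is even, then $H_\M(n,p)=np$ for all $p\ge p_0$ in some residue class modulo $d$.
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:trivial}.

\emph{Directed roundings.} Let $j=\lceil(n-1)p/d\rceil$, so that $p-d<np-jd\le p$. Choose an integer $y$ with
\[
0.6\cdot2^{np-jd}\le y^d\le0.9\cdot2^{np-jd},
\]
and put $x=2^jy$. As $y^d<2^p$, we have $x^d=y^d2^{jd}\in\F$. By~\eqref{eq:fit} with $P=p$, the number $z=x^d-1$ is a product of $n$ FP numbers. It is an odd integer in $[2^{np-1},2^{np})$, so it is not in $\F$, and its distance to $\F$ is $1$. Hence $h_\F(z)=np$.

\emph{Rounding to nearest.} Let $j=\lfloor((n-1)p-1)/d\rfloor$, so that $jd=(n-1)p-1-r$. Choose an \emph{odd} integer $y$ with
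\[
1.2\cdot2^p\le y^d\le1.8\cdot2^p,
\]
and put $x=2^jy$. Then $x^d=y^d2^{jd}\in\M$ and $x^d\le0.9\cdot2^{np}$. Again $z=x^d-1$ is a product of $n$ FP numbers. It is an odd integer in $[2^{p+jd},2^{p+jd+1})$, so it is not a midpoint, and its distance to $\M$ is $1$. Hence $h_\M(z)=p+jd+1=np-r$.

If $n$ is even, $n-1$ is invertible modulo $d$, and $r=0$ whenever $p\equiv(n-1)^{-1}\pmod d$.
\end{proof}

Figueroa~\cite{Figueroa} showed that rounding a sum, product or quotient of two FP numbers first to precision $q\ge2p+2$, and then to precision $p$, is harmless. For a product of $n$ factors, no precision much below the exact one has this property.

\begin{corollary}\label{cor:double}
For every $n\ge2$ there is a constant $C$ such that, for all large $p$, some product $z$ of $n$ FP numbers satisfies
\[
\RN_p(\RN_q(z))\ne\RN_p(z)\qquad\text{for every $q$ with }p<q\le np-C.
\]
\end{corollary}

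\begin{proof}
Let $j=\lfloor((n-1)p-1-2n)/d\rfloor$. Choose an odd $y$ such that $M=3y^d$ lies in $[1.2\cdot2^p,1.8\cdot2^p]$, and put $x=2^jy$. By~\eqref{eq:fit} with $P=p-2$, the number $z=3(x^d-1)$ is a product of $n$ FP numbers.

We have $z=\mu-3$, where $\mu=M2^{jd}\in\M$. Since $d$ is even, $M\equiv3\pmod4$. So $\RN_p(\mu)=\mu+2^{jd}$, whereas $\RN_p(z)=\mu-2^{jd}$. For $q>p$, the number $\mu$ is representable in precision $q$, and the spacing around it is $2^{p+jd+1-q}$. Thus $\RN_q(z)=\mu$ if $p<q\le p+jd-2$. We may take $C=d+2n+2$.
\end{proof}

The same factorization handles denominators.

\begin{theorem}\label{th:quotient}
Fix $n\ge1$ and $\ell\ge0$ with $N=\max(n,\ell+1)\ge2$, and let $\B\in\{\F,\M\}$. The maximum of $h_\B(z)$ over the numbers
\[
z=\frac{x_1\cdots x_n}{y_1\cdots y_\ell}\notin\B\qquad(x_i,y_i\in\F)
\]
is $Np+O(1)$ as $p\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\beta\ge z/2$ be a breakpoint nearest to $z$. We can write $z/\beta=2^tS/T$ with integers $t$, $0<S<2^{np}$ and $0<T<2^{(\ell+1)p+1}$. If $t\ge0$, then $|z/\beta-1|\ge1/T$. If $t<0$, then $|\beta/z-1|\ge1/S$. In both cases $h_\B(z)\le Np+3$.

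\emph{Lower bound.} If $N=n$, take all the $y_i$ equal to $1$ and use Theorem~\ref{th:precision}. Otherwise $N=\ell+1$, and we apply Lemma~\ref{lem:split} with $N$ factors. Let $D=d/N$, $j=\lfloor(p-3)/D\rfloor$ and $F_i=f_i(2^j)$. The $F_i$ are odd, their product is $2^{jd}-1$, and by~\eqref{eq:size},
\[
2^{p-4-D}<F_i<2^{p-2}.
\]
If $\B=\F$, let $c=1$. If $\B=\M$, let $c$ be an odd integer with $2^p<cF_1<2^{p+1}$. Such an integer exists because $2^p/F_1>4$, and it is less than $2^{D+5}$. In both cases $cF_1\in\B$, and $c2^{jd}\in\F$ for large $p$. The number
\[
z=\frac{c\,2^{jd}}{F_2\cdots F_N}
\]
has the required form and satisfies $z-cF_1=2^{-jd}z$. For large $p$ this difference is too small for $z$ to be another breakpoint. Hence $h_\B(z)\ge jd>N(p-3)-d$.
\end{proof}

\section{Second result: the memory that is needed}

Theorem~\ref{th:precision} limits the methods that compute an approximation and then round it. An algorithm might still keep something more useful than leading bits. We now allow it to keep anything.

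Let $X=\F\cap[1,2)$. A \emph{one-pass algorithm} consists of finite sets of states $S_0,\dots,S_{n-1}$, with $|S_0|=1$, of transition maps $S_{i-1}\times X\to S_i$ for $1\le i<n$, and of an output map $S_{n-1}\times X\to\F$. It is \emph{correct} if it returns $\RN(x_1\cdots x_n)$ after reading any $x_1,\dots,x_n\in X$. Its \emph{memory} is $\max_i\log_2|S_i|$. The maps are arbitrary, so only what is kept between two readings is counted. Let $B(n,p)$ be the least memory of a correct one-pass algorithm.

\begin{theorem}\label{th:memory}
For every fixed $n\ge2$,
\[
B(n,p)=\lceil n/2\rceil\,p+o(p)\qquad(p\to\infty).
\]
Moreover, $B(n,p)\le\lceil n/2\rceil p+\log_2(2n+1)$ for all $p$.
\end{theorem}

\begin{proof}
Put $k=\lceil n/2\rceil$.

\emph{Step 1: upper bound.} Call two products $P,P'$ of $i$ elements of $X$ \emph{equivalent} if $\RN(PQ)=\RN(P'Q)$ for every product $Q$ of $n-i$ elements of $X$. The class of $P$ and the next factor $x$ determine the class of $Px$. So the classes are the states of a correct algorithm.

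There are at most $2^{i(p-1)}$ classes. On the other hand, consider the \emph{thresholds} $\mu/Q$, where $\mu\in\M\cap[1,2^n)$ and $Q$ is as above. Their number $T$ is at most $n2^{(n-i+1)(p-1)}$. If no threshold lies in $[P,P']$, then no midpoint lies in $[PQ,P'Q]$ for any $Q$, so $P$ and $P'$ are equivalent. There are therefore at most $2T+1$ classes. Since $\min(i,n-i+1)\le k$, the upper bound follows.

\emph{Step 2: interleaving products and thresholds.} If $n=2$, the choice $x_2=1$ shows that all $2^{p-1}$ values of $x_1$ need different states. Assume now $n\ge3$, so that $2\le k<n$ and $k-1\le n-k$.

Fix $0<\eta<1$ and apply Lemma~\ref{lem:density}. For large $p$, there are at least $L/4$ indices $j<L/2$ such that $A$ meets $I_{2j}$ and $A'$ meets $I_{2j+1}$. Multiplying a factor by a power of $2$ does not affect $\lambda$. So, for each such $j$, there are a product $P_j$ of $k$ elements of $X$, a product $Q_j$ of $n-k$ elements of $X$ (padded with a factor $1$ if necessary), and $\mu_j\in\M$, with
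\[
\lambda(P_j)\in I_{2j},\qquad\lambda(\mu_j/Q_j)\in I_{2j+1}.
\]
All the $P_j$ lie in $[1,2^k)$. Hence at least $L/(4k)$ of them lie in the same interval $[2^E,2^{E+1})$, and we keep only those indices. Multiply each $\mu_j$ by a power of $2$ so that $\mu_j/Q_j$ also lies in that interval. For any two remaining indices $j<j'$, we then have $P_j<\mu_j/Q_j<P_{j'}$, and therefore
\begin{equation}\label{eq:separate}
\RN(P_jQ_j)<\mu_j<\RN(P_{j'}Q_j).
\end{equation}

\emph{Step 3: lower bound.} By~\eqref{eq:separate}, a correct algorithm is in different states after reading the factors of $P_j$ and those of $P_{j'}$. So $|S_k|\ge L/(4k)$, and $B(n,p)\ge(k-\eta)p-O(1)$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

An FP number whose exponent field has $o(p)$ bits, as in the IEEE~754 interchange formats, occupies $p+o(p)$ bits. This gives the following consequence.

\begin{corollary}
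Fix $n\ge2$. Suppose that the state of a correct one-pass algorithm consists of FP numbers with $o(p)$-bit exponents and of $o(p)$ further bits. For large $p$, it contains at least $\lceil n/2\rceil$ FP numbers. In particular, a double-word accumulator cannot work when $n\ge5$ and $p$ is large.
\end{corollary}

For $n=3$, the double-word product $ab$ that is formed in~\cite{GMO} before $c$ is used thus has asymptotically optimal size.

Reading the factors several times helps by at most a constant factor. Suppose that an algorithm makes $\nu$ passes, in the same order, with $\nu$ fixed and $n\ge3$. On the input $(P_j,Q_j)$, record the $2\nu-1$ states in which it moves between the first $k$ factors and the others. If $j<j'$ gave the same record, the algorithm would return the same value on $(P_{j'},Q_j)$ as on $(P_j,Q_j)$, contradicting~\eqref{eq:separate}. So its memory is at least $(\lceil n/2\rceil p-o(p))/(2\nu-1)$.

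\section{Examples}\label{sec:examples}

The constants in Theorem~\ref{th:precision} are very large. Any equal splitting of $X^d-1$ requires $\varphi(d)\le d/n$, which forces $d$ to be doubly exponential in $n$. The theorem therefore does not determine the hardness in the usual formats. The following exact identities show that the phenomenon is already present there.

\paragraph{Three factors, rounding to nearest.} For every $p\ge3$,
\[
(2^{p-1}+1)^2(2^p-1)=(2^p+3)\,2^{2p-2}-1.
\]
This integer has $3p-1$ bits and lies at distance $1$ from a midpoint. Hence
\[
3p-1\le H_\M(3,p)\le3p\qquad\text{for all }p\ge3.
\]
After scaling, the factors are $a=c=1+2u$ and $b=1-u$, with $abc=1+3u-4u^3$. The reduction of~\cite{GMO} first writes $ab=\pi+t$ with $\pi=1$ and $t=u-2u^2$. It then writes $abc$ as the sum of the double-word numbers $(1+2u,0)$ and $(u,-4u^3)$. The last word cannot be dropped: $\RN(\pi c+\RN(tc))=1+4u$, whereas $\RN(abc)=1+2u$.

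\paragraph{Three factors, directed roundings.} Here one can use $d=6$:
\[
x^6-1=(x^2-1)(x^2-x+1)(x^2+x+1).
\]
Take $x=15\cdot2^8$ for $p=24$, and $x=45\cdot2^{21}$ for $p=53$. In both cases the three factors are less than $2^p$, $x^6\in\F$, and $x^6-1$ has $3p$ bits. So $H_\F(3,24)=72$ and $H_\F(3,53)=159$.

\paragraph{Nine factors in binary64.} The integers in Table~\ref{tab:nine} are all less than $2^{53}$. The first eight are a grouping of the prime factors of $3(2^{420}-1)$. The product of all nine is
\[
z=M2^{420}-M,\qquad M=3\cdot2^{52}+3.
\]
Since $M2^{420}$ is a midpoint, $H_\M(9,53)>420$, to be compared with the trivial bound $477$. Also $M\equiv3\pmod4$. As in Corollary~\ref{cor:double}, rounding $z$ to any precision from $54$ to $419$, and then to binary64, gives the wrong result.

\begin{table}[ht]
\centering
\caption{Nine binary64 numbers whose product lies at relative distance $2^{-420}$ from a midpoint.}
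\label{tab:nine}
\medskip
\begin{tabular}{|c|l|}
\hline
$x_1$ & $7\cdot1041815865690181$\\
$x_2$ & $11\cdot13\cdot421\cdot146919792181$\\
$x_3$ & $41\cdot211\cdot664441\cdot1564921$\\
$x_4$ & $3\cdot5\cdot29191\cdot106681\cdot152041$\\
$x_5$ & $3\cdot7\cdot7416361\cdot47392381$\\
$x_6$ & $151\cdot5419\cdot86171\cdot122921$\\
$x_7$ & $3\cdot281\cdot337\cdot1321\cdot1429\cdot14449$\\
$x_8$ & $5\cdot29\cdot31\cdot43\cdot61\cdot71\cdot113\cdot127\cdot331$\\
$x_9$ & $2^{52}+1$\\
\hline
\end{tabular}
\end{table}

\section*{Conclusion}

For a fixed number $n$ of factors and large $p$, correct rounding of a product needs the full precision $np$, exactly for the directed roundings and up to a constant for rounding to nearest. A one-pass algorithm for rounding to nearest needs about $\lceil n/2\rceil$ words of memory between readings. Two questions remain open: whether $H_\M(n,p)=np$ for every $n$ and all large $p$, and how the precision and the memory behave when $n$ grows with $p$.

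\end{document}
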